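# The critical quorum of asynchronous generalized Nash equilibrium seeking in large games with one shared resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many agents must wait for each other to compute a generalized Nash equilibrium (GNE). We consider smooth strongly monotone games with $N$ agents, scalar decisions, one shared resource constraint, and pairwise interactions of size $O(1/N)$. An algorithm has *quorum* $q$ if any $q$ or more agents reach equilibrium among themselves when the others stop. The *critical quorum* is the least $q$ for which such an algorithm can also converge to the variational GNE under every fair activation schedule. For potential games it equals $2$. Our main result is that an asymmetry $\sigma>0$ in the Jacobian of the game at equilibrium raises it to at least $c\sigma N$ for large $N$, whatever memory and information the algorithm uses. Conversely, for linear-quadratic games with small $\sigma$ it is at most $2+O(N/\sqrt{\log(1/\sigma)})$. For uniformly strongly monotone linear-quadratic games, the critical quorum is therefore $o(N)$ if and only if the asymmetry tends to zero. Finally, we give explicit and nearly matching bounds for weakly coupled games.

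## 1. Introduction

### 1.1 Motivation and literature overview

Power grids, markets and communication networks are used by many self-interested agents that draw on a common resource. Their interaction is naturally modeled as a game with a coupling constraint, and the usual solution concept is the variational generalized Nash equilibrium (v-GNE). In a large population, some agents are always slow or unavailable. Asynchronous algorithms are meant to let the others proceed without them.

Yi and Pavel [1] and Cenedese, Belgioioso, Grammatico and Cao [2] developed asynchronous GNE seeking algorithms from the ARock framework [3]. The algorithm in [2] uses only node variables, so that it scales to large populations. Both works assume independent, identically distributed activations and bounded delays. The deterministic method in [4] requires every agent to act within each window of a fixed length. These results do not cover agents that disappear for arbitrarily long periods, or forever.

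Without coupling constraints, such absences are harmless for a large class of games. If the best-response map contracts in the maximum norm, then it converges under total asynchrony, for any number of agents [5, Ch. 6]. Negative results are known for particular iterations, such as linear relaxation [6] and gradient play [7]. With a shared resource, exchanges within small groups are known to work for separable objectives [8, 9, 10]. It is natural to expect that they also work for weakly coupled games, or that some better algorithm does.

In this paper, we show that this expectation is false. We consider strongly monotone games with scalar decisions, one coupling constraint and pairwise interactions of size $O(1/N)$. We measure the unavoidable amount of waiting by the *critical quorum* $q^\star$. This is the smallest group size that can be allowed to finish on its own without destroying convergence under worst-case fair schedules. It is governed by the asymmetry $\sigma$ of the game, which vanishes identically exactly when the game has a potential on its feasible set.

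- Potential games have $q^\star=2$ (Theorem 1).
- If the asymmetry at the v-GNE is at least $\sigma_0>0$ and $N$ is large, then $q^\star>c\sigma_0N$ (Theorem 3). This holds even for centralized algorithms that know the game.
- For linear-quadratic games with a common monotonicity constant, $q^\star=o(N)$ if and only if $\sigma\to0$ (Theorem 2 and Corollary 1).
- For unit quadratic local costs and coupling strength $\varepsilon<1$, we have $q^\star\le\max\{2,\varepsilon N+1\}$. For small $\varepsilon$ and suitable $N$, some of these games have $q^\star>0.8\,\varepsilon N$ (Theorem 4). Without the coupling constraint, the same games need no waiting at all.

To our knowledge, these are the first limits on fault-tolerant asynchronous GNE seeking that apply to every algorithm. They concern worst-case schedules, so they do not conflict with the results for random activations in [1, 2].

Several ingredients are borrowed. That a slow agent cannot be distinguished from a failed one is the principle behind the theorem of Fischer, Lynch and Paterson [11]. That projections onto slowly turning lines lose almost no length is classical, and it is used in [12] to build divergent products of projections. We realize this motion through ordinary exchanges of one resource, inside every large asymmetric game. The proof of Theorem 2 combines a subdivision argument in the style of Young [13] with a bound on displacement in terms of squared step lengths. Bounds of the latter kind are known for orthogonal projections in fixed dimension [14], whereas ours must be uniform in $N$. The Lyapunov function in Theorem 4 is related to the sorted sums in [15].

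### 1.2 Organization of the paper

Section 3 introduces the games and the critical quorum. Section 4 presents two algorithms and the upper bounds. The main result is in Section 5. Section 6 treats weakly coupled games, and Section 7 concludes. The proofs are collected in the appendices.

## 2. Notation

Let $\mathcal N:=\{1,\dots,N\}$ with $N\ge3$. A *coalition* is a nonempty subset of $\mathcal N$, and $-j$ denotes $\mathcal N\setminus\{j\}$. On $\mathbb R^N$ we use the normalized quantities
$$\langle u,v\rangle:=\frac1N\sum_i u_iv_i,\qquad \|u\|_p:=\Big(\frac1N\sum_i|u_i|^p\Big)^{1/p},\qquad \|u\|:=\|u\|_2,$$
together with $\|u\|_\infty:=\max_i|u_i|$. For a matrix, $\|\cdot\|$ is the spectral norm.

The vector of ones is $\mathbf 1$. The subspace of vectors with zero sum is $\mathcal Z$, and $\mathcal Z_S$ consists of those supported on $S$. The indicator of a condition is $\mathbb 1\{\cdot\}$. Finally, $J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

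## 3. Problem Formulation

### 3.1 Mathematical formulation

#### 3.1.1 Feasible strategy set

Agent $i$ chooses its share $x_i\in\mathbb R$ of a resource of size $b$. The collective feasible set is
$$\mathcal X:=\Big\{x\in\mathbb R^N\ \Big|\ \sum_i x_i=b\Big\}.$$
Proposition 1 extends the negative result to compact local sets and an inequality constraint, as used in [2].

#### 3.1.2 Cost functions

Agent $i$ has cost $f_i(x_i,x_{-i})$ and marginal cost $F_i:=\partial f_i/\partial x_i$. The map $F=(F_i)_{i\in\mathcal N}$ is the pseudo-gradient of the game.

**Standing Assumption 1 (Large strongly monotone game).** The map $F$ is continuously differentiable and $\alpha$-strongly monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2$ with $\alpha>0$. Moreover,
$$\Big|\frac{\partial F_i}{\partial x_i}\Big|\le1,\qquad \Big|\frac{\partial F_i}{\partial x_j}\Big|\le\frac1N\quad(j\ne i).\qquad\square$$

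The constant $1$ is a normalization of the costs. The second bound is the usual scaling when agents interact through weighted averages. The assumption implies $\alpha\le1$ and $\|DF\|\le2$.

The game is *linear-quadratic* if $F$ is affine. Every matrix $M$ with positive diagonal is the Jacobian of such a game, with $f_i=\frac12M_{ii}x_i^2+x_i\sum_{j\ne i}M_{ij}x_j$.

**Definition 1 (Asymmetry).** The asymmetry of the game at $x$ is
$$\sigma(x):=\max\big\{\langle a,DF(x)a'\rangle-\langle a',DF(x)a\rangle\ \big|\ a,a'\in\mathcal Z,\ \|a\|_\infty,\|a'\|_\infty\le1\big\}.\qquad\square$$

We have $0\le\sigma(x)\le2$. For linear-quadratic games it is a constant $\sigma$. By the Poincaré lemma, $\sigma$ vanishes on $\mathcal X$ if and only if some $\Phi:\mathcal X\to\mathbb R$ has derivative $\langle F(x),z\rangle$ in every direction $z\in\mathcal Z$. We then call the game a *potential game*. This includes the exact potential games of [16].

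#### 3.1.3 Activation and communication

A *schedule* is a sequence of coalitions $S(0),S(1),\dots$, where $S(k)$ contains the agents awake at time $k$. An *algorithm* is any rule that determines $x(k+1)$ from the game, the initial profile $x(0)\in\mathcal X$ and $S(0),\dots,S(k)$, subject to
$$x_i(k+1)=x_i(k)\qquad\text{for all }i\notin S(k).$$
There is no restriction on memory, auxiliary variables, messages or computation. The iterates need not be feasible.

### 3.2 Generalized Nash equilibrium and critical quorum

The v-GNE is the profile $x^*\in\mathcal X$ at which all marginal costs are equal. It exists and is unique by strong monotonicity [17, Th. 2.3.3].

If the agents outside $S$ stop at $x$, the others face a smaller game of the same kind. Its v-GNE defines the profile $\Psi_S(x)$, which is the unique $y$ such that
$$y\in\mathcal X,\qquad y_j=x_j\ \ (j\notin S),\qquad F(y)\text{ is constant on }S.\tag{1}$$
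We have $\Psi_S(x^*)=x^*$. By the implicit function theorem, $\Psi_S$ is continuously differentiable on $\mathbb R^N$.

**Definition 2 (Quorum).** An algorithm has quorum $q$ if $x(k)\to\Psi_S(x(k_0))$ whenever $|S|\ge q$ and $S(k)=S$ for all $k\ge k_0$. $\square$

Such an algorithm tolerates the permanent failure of up to $N-q$ agents. No speed of convergence is required.

**Definition 3 (Critical quorum).** A schedule is *$q$-fair* if $|S(k)|\ge q$ for all $k$ and every two agents are awake together infinitely often. The critical quorum $q^\star$ is the least $q\ge2$ for which some algorithm with quorum $q$ converges to $x^*$ under every $q$-fair schedule, from every $x(0)\in\mathcal X$. $\square$

Fairness excludes the trivial obstruction of groups that never meet. An algorithm that satisfies Definition 3 for $q$ also satisfies it for every larger value, and $q^\star\le N$.

## 4. Games that Admit a Small Quorum

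### 4.1 Algorithm design

We use two rules, in both of which the awake agents act only if they are numerous enough. In the *Quorum Gradient* algorithm (Q-GRAD), they perform one center-free allocation step [9, 10]. In the *Quorum Equilibration* algorithm (Q-EQ), they solve their reduced game. Both rules assume that the awake agents can communicate and evaluate their marginal costs. Neither stores auxiliary variables between iterations.

> **Algorithm 1: Q-GRAD and Q-EQ**
>
> **Input:** $q\ge2$, $x(0)\in\mathcal X$, $\gamma\in(0,1)$.
>
> **Iteration $k$:** Let $S=S(k)$ and $x=x(k)$. If $|S|<q$, nobody moves. Otherwise, each $i\in S$ updates as follows.
>
> Q-GRAD: $\ x_i(k+1)=x_i-\gamma\big(F_i(x)-\frac1{|S|}\sum_{j\in S}F_j(x)\big)$
>
> Q-EQ: $\ x_i(k+1)=[\Psi_S(x)]_i$

Both rules preserve feasibility. If the iterates converge, then at the limit $F$ is constant on every coalition of size at least $q$ that occurs infinitely often. Therefore, *convergence under every schedule implies $q^\star\le q$*.

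### 4.2 Convergence

The first result extends the classical picture for separable costs.

**Theorem 1.** In a potential game, Q-GRAD with $q=2$ converges under every schedule. Hence $q^\star=2$. $\square$

*Proof.* See Appendix A.

The next result shows that a quorum proportional to $N$ gives a margin around potential games that is independent of $N$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Consider a linear-quadratic game, let $2\le q\le N$, and put $\delta:=q/N$. If
$$\sigma\le\exp\big(-C^2(\alpha\delta)^{-2}\big),$$
then Q-EQ converges under every schedule. In particular, for $0<\sigma<1$,
$$q^\star\le2+\frac{C\,N}{\alpha\sqrt{\log(1/\sigma)}}.\qquad\square$$

*Proof.* See Appendix A.

## 5. Games that Require a Large Quorum

This section contains the main result. We first reduce the failure of all algorithms to a property of matrices.

Let $M:=DF(x^*)$ and $T_S:=D\Psi_S(x^*)$. Thus $T_Sz$ is the vector in $\mathcal Z$ that agrees with $z$ outside $S$ and for which $MT_Sz$ is constant on $S$. Let $\mathcal T_q$ be the set of finite products of the maps $T_S$ with $|S|\ge q$, acting on $\mathcal Z$.

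**Lemma 1.** Let $2\le q\le N-1$, and suppose that $\mathcal T_q$ is unbounded. Then there is $\rho>0$ such that, for every algorithm with quorum $q$ and every $x(0)\ne x^*$, some $q$-fair schedule gives
$$\limsup_{k\to\infty}\|x(k)-x^*\|\ge\rho.$$
In a linear-quadratic game, the iterates can be made unbounded. $\square$

Only one coalition is awake at a time, but it is easier to analyze several at once. For a family $\mathcal P$ of disjoint coalitions and $z\in\mathcal Z$, let $T_{\mathcal P}z$ be the unique $y\in z+\bigoplus_{S\in\mathcal P}\mathcal Z_S$ such that $My$ is constant on each $S\in\mathcal P$.

**Lemma 2.** If $\mathcal T_q$ is bounded, then so is the set of products of the maps $T_{\mathcal P}$, where $\mathcal P$ ranges over families of disjoint coalitions of size at least $q$. $\square$

*Proof of Lemmas 1 and 2.* See Appendix B.

The following example shows how unbounded products arise.

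**Example 1 (A round-robin tournament).** Let $n\ge3$ be odd and divide $N$. Split the agents into $n$ equal groups, labeled by $c\in\mathbb Z_n$, and give the agents of group $c$ the angle $\varphi=2\pi c/n$. For $\varepsilon\in(0,1)$, take $b=0$ and $F(x)=Mx$ with
$$M_{ii}=1,\qquad M_{ij}=\frac{\varepsilon}{N}\,\operatorname{sgn}\sin(\varphi_j-\varphi_i)\quad(j\ne i).$$
This game is $1$-strongly monotone. In round $t$, group $c$ forms a coalition with group $t-c$, and the one group paired with itself sleeps. Call this family of coalitions $\mathcal P_t$.

Identify the profile $\mu_1\cos\varphi+\mu_2\sin\varphi$ with $\mu\in\mathbb R^2$. Since $\sum_c|\sin(2\pi c/n)|=\cot(\pi/2n)$, the matrix $M$ acts on this plane as $I-\kappa J$, where $\kappa=\frac\varepsilon n\cot\frac\pi{2n}$. Put
$$e_t:=\Big(\cos\frac{\pi t}n,\ \sin\frac{\pi t}n\Big)^{\!\top},\qquad z_t:=(I+\kappa J)e_t,\qquad \omega:=\cos\frac\pi n+\kappa\sin\frac\pi n .$$
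The profile $Mz_t=(1+\kappa^2)\cos(\varphi-\pi t/n)$ is constant on each coalition of $\mathcal P_t$. Moreover, $z_t-\omega z_{t+1}$ is orthogonal to $e_{t+1}$, so it is a multiple of $\sin(\varphi-\pi(t+1)/n)$. This profile has zero sum on each coalition of $\mathcal P_{t+1}$ and vanishes on the sleeping group. Hence
$$T_{\mathcal P_{t+1}}z_t=\omega z_{t+1},\qquad\text{and}\qquad \omega>1\iff\varepsilon>n\tan^2\frac\pi{2n}.\tag{2}$$
Each round loses an amount of order $n^{-2}$ by equalizing marginal costs, and gains an amount of order $\varepsilon/n$ from the asymmetry. $\square$

We now show that every large asymmetric game contains such a tournament. No similarity between the agents is needed.

**Theorem 3.** For every $\alpha$ there is $c>0$ with the following property. For every $\sigma_0\in(0,2]$ there is $N_0=N_0(\alpha,\sigma_0)$ such that every game with $N\ge N_0$ and $\sigma(x^*)\ge\sigma_0$ satisfies
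$$q^\star>c\,\sigma_0N.$$
More precisely, let $2\le q\le c\sigma_0N$. For every algorithm with quorum $q$ and every $x(0)\ne x^*$, there is a $q$-fair schedule under which $x(k)$ does not converge to $x^*$. $\square$

*Proof.* See Appendix B.

Theorems 1–3 give the following characterization.

**Corollary 1.** Consider a sequence of linear-quadratic games that satisfy Standing Assumption 1 with a common $\alpha$, and with $N\to\infty$. Then $q^\star/N\to0$ if and only if $\sigma\to0$. $\square$

The obstruction is local, so it persists in the setting of [2]. For algorithms that converge uniformly, it also needs only bounded absences.

**Proposition 1.** Under the hypotheses of Theorem 3, and after increasing $N_0$ if necessary, the following hold for every $x(0)\ne x^*$ sufficiently close to $x^*$.

1. The conclusion remains true if each $x_i$ is restricted to a compact interval with $x_i^*$ in its interior. It also remains true if the coupling constraint is $\sum_ix_i\le b$ and has a positive multiplier at $x^*$. In these cases, $\Psi_S$ denotes the v-GNE of the correspondingly constrained reduced game.
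2. Suppose that, for each tolerance, the convergence in Definition 2 takes a number of steps that is bounded over all histories with $x(k_0)$ in a fixed neighborhood of $x^*$. Then the schedule can be chosen so that every two agents are awake together in every window of some fixed length. $\square$

*Proof.* See Appendix B.

**Remark 1 (Randomization).** Suppose that a randomized algorithm satisfies Definition 2 almost surely for each schedule. There are only countably many eventually constant schedules. For a given $x(0)$, almost every random seed therefore yields a deterministic algorithm with quorum $q$. Our schedules depend only on the profiles observed so far, so a scheduler that observes the strategies defeats the algorithm almost surely. $\square$

**Remark 2 (One failure).** If a few agents interact strongly, even one failure may be impossible to tolerate. Let $M^{-1}=I+2A$, where $A$ is skew-symmetric, $A_{21}=A_{32}=A_{13}=1$, and all entries outside the first three rows and columns vanish. After rescaling the costs, Standing Assumption 1 holds with an $\alpha$ that depends on $N$. By (B.1), each step of the cycle $-1,-2,-3$ multiplies the coefficient of the deviation by $(2N-1)/(N-1)>1$. Lemma 1 then gives $q^\star=N$. $\square$

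## 6. Weakly Coupled Games

Call a game *$\varepsilon$-coupled*, with $0<\varepsilon<1$, if
$$f_i(x)=\tfrac12x_i^2+x_i\,g_i(x_{-i}),\qquad g_i\in C^1,\qquad |\partial g_i/\partial x_j|\le\varepsilon/N.$$
Without the coupling constraint, the best-response map $-g$ is a contraction in the maximum norm. Each agent could then proceed alone [5]. One shared resource changes this as follows.

**Theorem 4.**

1. In an $\varepsilon$-coupled game, Q-GRAD converges under every schedule if $q>\varepsilon N$. Hence $q^\star\le\max\{2,\lfloor\varepsilon N\rfloor+1\}$.
2. Let $n\ge3$ be odd with $n\tan^2(\pi/2n)<\varepsilon$, and let $n$ divide $N$. Then some linear-quadratic $\varepsilon$-coupled game has $q^\star>2N/n$. For the least such $n$,
$$\frac2n=\Big(\frac8{\pi^2}+o(1)\Big)\varepsilon\qquad\text{as }\varepsilon\to0.\qquad\square$$

*Proof.* See Appendix C.

The two leading constants are $1$ and $8/\pi^2\approx0.81$. The effect already appears in small games. For $N=n=5$, the threshold in (2) is about $0.528$. With $\varepsilon=0.6$, the off-diagonal entries of each row of $M$ have total magnitude $0.48$, against a diagonal entry of $1$. Even so, no algorithm with quorum $2$ converges under all $2$-fair schedules.

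## 7. Conclusion

In large strongly monotone games with scalar decisions and one shared resource, any fixed asymmetry at the equilibrium forces a fixed fraction of the population to act together, if convergence is required under all fair schedules. Additional variables and communication cannot remove this requirement. For linear-quadratic games with a common monotonicity constant, vanishing asymmetry is both necessary and sufficient for a vanishing quorum fraction.

Two questions remain open. Our general bounds on $q^\star/N$, of orders $\sigma$ and $1/\sqrt{\log(1/\sigma)}$, do not match. We have also not characterized the critical quorum for vector decisions or several coupling constraints.

## Appendix A. Proofs of Section 4

Write $\Delta(k):=x(k+1)-x(k)\in\mathcal Z_{S(k)}$. We discard the steps with $|S(k)|<q$. If only finitely many steps remain, convergence is trivial.

### A.1 Proof of Theorem 1

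The potential $\Phi$ is $\alpha$-strongly convex and has a $2$-Lipschitz gradient. Since $\langle F(x(k)),\Delta(k)\rangle=-\|\Delta(k)\|^2/\gamma$, we have
$$\Phi(x(k+1))\le\Phi(x(k))-(\gamma^{-1}-1)\|\Delta(k)\|^2 .$$
Thus the iterates are bounded and $\Delta(k)\to0$.

Let $\bar x$ be a cluster point. Choose a ball around $\bar x$ in which every coalition on which $F(\bar x)$ is not constant produces a step bounded away from zero. For large $k$, such coalitions cannot occur while $x(k)$ is in the ball. Hence $\langle F(\bar x),\Delta(k)\rangle=0$ at those times.

Take $k_0$ large, and suppose that $x(k_0),\dots,x(k)$ lie in the ball. With $y:=x(k+1)-x(k_0)$,
$$0\ge\Phi(x(k+1))-\Phi(x(k_0))\ge\langle F(x(k_0))-F(\bar x),y\rangle+\tfrac\alpha2\|y\|^2 .$$
This gives $\|y\|\le\frac4\alpha\|x(k_0)-\bar x\|$. If $x(k_0)$ is close enough to $\bar x$, induction shows that the iterates never leave the ball and that this bound holds for all $k\ge k_0$. Since $x(k_0)$ can be taken arbitrarily close to $\bar x$, we conclude that $x(k)\to\bar x$. $\blacksquare$

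### A.2 Proof of Theorem 2

Write $M=H+K$, where $H=\operatorname{diag}(h_i)$ is the diagonal of $M$. Then $\alpha\le h_i\le1$ and $\|Ku\|_\infty\le\|u\|_1$. Let $P$ be the orthogonal projection onto $\mathcal Z$, and let $A:=\frac12P(M-M^\top)P$. We have
$$|\langle Au,v\rangle|\le2\sigma\|u\|_\infty\|v\|_\infty,\qquad |\langle Au,v\rangle|\le4\|u\|_1\|v\|_1 .$$
If $\sigma>0$ and $\|u\|_{3/2}\le1$, the entries of $u$ exceeding $\sigma^{-2/5}$ in magnitude have $\|\cdot\|_1$-norm at most $\sigma^{1/5}$. Splitting $u$ and $v$ at this level yields
$$|\langle Au,v\rangle|\le10\,\sigma^{1/5}\|u\|_{3/2}\|v\|_{3/2}.\tag{A.1}$$
This also holds for $\sigma=0$, since then $A=0$.

A *window* is a set of consecutive steps $I=\{s,\dots,t-1\}$. Define its displacement and its circulation by
$$y(I):=x(t)-x(s),\qquad \mathcal C(I):=\sum_{k\in I}\langle A(x(k)-x(s)),\Delta(k)\rangle .$$
For $w>0$, let
$$B_w(I):=\frac1N\sum_{k\in I}\sum_i|\Delta_i(k)|^{3/2}\,\mathbb 1\{|\Delta_i(k)|>w\}.$$
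Call $I$ *$w$-small* if $B_w(I)\le w^{3/2}$. This property passes to subwindows and to larger $w$. It implies $\|\Delta(k)\|_{3/2}\le2w$ for $k\in I$.

**Lemma 3.** There is $\Lambda=\Lambda(\alpha,\delta)$, with $2\le\Lambda\le\exp(O((\alpha\delta)^{-2}))$, such that the following holds if $1000\,\sigma^{1/5}\Lambda^2\le\alpha/4$. Every $w$-small window $I$ satisfies
$$\|y(I)\|_{3/2}\le\Lambda w,\tag{A.2}$$
$$|\mathcal C(I)|\le\frac{\alpha}{4N}\sum_{k\in I}\sum_i|\Delta_i(k)|^{3/2}\min\{|\Delta_i(k)|,w\}^{1/2}.\tag{A.3}$$

*Proof.* We use induction on the length of $I$, for all $w$ simultaneously. Empty windows are trivial. The argument is homogeneous, so we take $w=1$.

*Step 1: (A.2) for shorter windows implies (A.3) for $I$.* Consider a subwindow $I'$ containing a nonzero step. Its *level* is the smallest $v\in\{1,\frac12,\frac14,\dots\}$ for which it is $v$-small. Then
$$m(I'):=B_{v/2}(I')\,(v/2)^{-3/2}>1 .$$
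Split $I'=I_1\cup\{k\}\cup I_2$ at a median step, so that each of $I_1,I_2$ carries at most half of $B_{v/2}(I')$. We have
$$\mathcal C(I')=\mathcal C(I_1)+\mathcal C(I_2)+\langle Ay(I_1),\Delta(k)+y(I_2)\rangle+\langle A\Delta(k),y(I_2)\rangle .$$
By (A.1) and the induction hypothesis, the last two terms have total magnitude at most $30\sigma^{1/5}\Lambda^2v^2$.

Starting from $I$, repeat this splitting until only windows without movement remain. Levels do not increase along the resulting tree, so the windows of level $v$ form subtrees with disjoint roots. A subtree whose root has weight $m>1$ contains at most $2m-1$ windows. This follows by induction, since each child has weight at most $m/2$. The number of splits at level $v$ is therefore at most $2B_{v/2}(I)(v/2)^{-3/2}$. Summing over levels,
$$|\mathcal C(I)|\le170\,\sigma^{1/5}\Lambda^2\,\frac1N\sum_{k,i}|\Delta_i(k)|^{3/2}\sum_{v\le1,\ v<2|\Delta_i(k)|}v^{1/2}.$$
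The inner sum is at most $5\min\{|\Delta_i(k)|,1\}^{1/2}$. This proves (A.3).

*Step 2: choice of a scale.* To prove (A.2), relabel $I=\{0,\dots,t-1\}$. Put $p:=F(x(0))$ and $y(k):=x(k)-x(0)$.

Sort the entries of $p$, and call every $\lceil q/2\rceil$-th entry a *landmark*. There are at most $2/\delta$ landmarks. Any interval containing $p_i$ for at least $q/2$ agents contains a landmark. Let $d_i$ be the distance from $p_i$ to the nearest landmark.

For a power of two $\rho$, put $r:=8\rho/\delta$. Call $\rho$ *regular* if

- no gap between consecutive landmarks lies in $(\alpha\delta\rho/64,\,10r)$, and
- $\|d\,\mathbb 1\{d\le3r\}\|\le\alpha\rho/32$.

Each gap violates the first condition for $O(\log(2/\alpha\delta))$ values of $\rho$. For each $i$,
$$\sum_\rho\rho^{-2}d_i^2\,\mathbb 1\{d_i\le24\rho/\delta\}\le\tfrac43(24/\delta)^2,$$
so the second condition fails for $O((\alpha\delta)^{-2})$ values. We can thus fix a regular $\rho$ with
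$$\rho_0\le\rho\le\rho_0\,2^{O((\alpha\delta)^{-2})}.\tag{A.4}$$
Here $\rho_0\ge2$ is polynomial in $1/(\alpha\delta)$ and is chosen in Step 3.

At this scale, the landmarks form clusters of diameter at most $\alpha\rho/32$, at mutual distance at least $10r$. Choose one representative landmark in each cluster.

*Step 3: $\|y(k)\|_1<\rho$ for all $k\le t$.* Suppose otherwise, and shorten $I$ so that $t$ is the first time at which this fails. Then $\|y(k)\|_1\le\rho+2\le2\rho$ for all $k\le t$. Consequently,
$$\|Ky(k)\|_\infty\le2\rho,\qquad\|F(x(k))-p\|_1\le4\rho .$$

Let $\lambda_k$ be the common value of $F(x(k+1))$ on $S(k)$. By Markov's inequality, at least $q/2$ members of $S(k)$ satisfy $|p_i-\lambda_k|\le r$. So $\lambda_k$ is within $r$ of a landmark. Let $c_k$ be the representative of that landmark's cluster.

Define $\theta(k):=p+Hy(k)=F(x(k))-Ky(k)$. The entry $\theta_i$ changes only when agent $i$ is awake, and then by $h_i\Delta_i(k)$. Moreover,
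$$|\theta_i(k+1)-c_k|\le2r\qquad(i\in S(k)).\tag{A.5}$$

Since $\Delta(k)\in\mathcal Z_{S(k)}$, we have $\langle F(x(k+1))-c_k\mathbf 1,\Delta(k)\rangle=0$. Summing over $k$ and writing $y:=y(t)$ gives
$$0=\sum_k\langle\theta(k+1)-c_k\mathbf 1,\Delta(k)\rangle+\tfrac12\langle Ky,y\rangle+\tfrac12\sum_k\langle K\Delta(k),\Delta(k)\rangle+\mathcal C(I).\tag{A.6}$$
We bound the first sum agent by agent. In the rest of this step, the constants in $O(\cdot)$ are polynomial in $1/(\alpha\delta)$.

Call the move of an awake agent *long* if $|\Delta_i(k)|>\rho$, and *short* otherwise. Since $I$ is $1$-small, the long moves have total length at most $N$, and there are at most $N/\rho$ of them.

Before a short move, (A.5) gives $|\theta_i(k)-c_k|\le3r$. The representatives are at least $10r$ apart, so all moves in a maximal run of short moves of one agent have the same representative $c$. If the run takes $\theta_i$ from $\theta'$ to $\theta''$, then
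$$\sum_{\rm run}(\theta_i(k+1)-c)\Delta_i(k)=\frac{(\theta''-c)^2-(\theta'-c)^2}{2h_i}+\frac{h_i}2\sum_{\rm run}\Delta_i(k)^2.\tag{A.7}$$

Consider first an agent that wakes up but has no long move. The first term on the right of (A.7) equals $(p_i-c)y_i+\frac12h_iy_i^2$. Since $|p_i-c|\le3r$, the landmark nearest to $p_i$ lies in the cluster of $c$. Therefore
$$|p_i-c|\le d_i\mathbb 1\{d_i\le3r\}+\alpha\rho/32 .$$

Now consider the agents that have a long move. Together they have at most $2N/\rho$ runs. For each run, the first term on the right of (A.7) is at least $-9r^2/(2\alpha)$, and the net displacement is at most $5r/\alpha$. Each long move contributes at least $-2r|\Delta_i(k)|$. After division by $N$, these errors total $O(\rho)$.

Let $y'$ be the restriction of $y$ to the agents without long moves. Let $\Delta'(k)$ be the part of $\Delta(k)$ consisting of short moves. The preceding counts give
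$$\|y-y'\|_1=O(1),\qquad\sum_k\|\Delta(k)-\Delta'(k)\|_1\le1 .$$
Recall that $\|y\|_1\le2\rho$ and $\|\Delta(k)\|_1\le2$. Replacing $y,\Delta$ by $y',\Delta'$ in the terms of (A.6) that contain $K$ therefore costs $O(\rho)$. Using regularity and $\langle Mz,z\rangle\ge\alpha\|z\|^2$, we obtain
$$\frac\alpha2\|y'\|^2-\frac{\alpha\rho}{16}\|y'\|+\frac\alpha2\sum_k\|\Delta'(k)\|^2+\mathcal C(I)\le O(\rho).$$

Inequality (A.3) holds for the shortened window, by Step 1 or by the induction hypothesis. It gives $|\mathcal C(I)|\le\frac\alpha4\big(\sum_k\|\Delta'(k)\|^2+1\big)$. Also, $\|y'\|\ge\|y'\|_1\ge\rho-O(1)\ge\rho/2$ if $\rho_0$ is large. It follows that $3\alpha\rho^2/32\le O(\rho)$. This is false for a sufficiently large $\rho_0$, polynomial in $1/(\alpha\delta)$.

*Step 4: proof of (A.2).* By Step 3, the derivation of (A.5) is valid throughout the original window. Apart from its initial value, $\theta_i$ thus takes values in at most $2/\delta$ intervals of length $4r$. Its jumps are at most $m_i:=\max_{k\in I}|\Delta_i(k)|$. Hence
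$$h_i|y_i(t)|\le\frac2\delta(4r+m_i).$$
Since $I$ is $1$-small, $\|m\|_{3/2}\le2$, and so $\|y(I)\|_{3/2}\le\frac2{\alpha\delta}(4r+2)$. Together with (A.4), this gives (A.2) with a constant $\Lambda$ of the stated size that depends only on $\alpha$ and $\delta$. $\blacksquare$

We now complete the proof of Theorem 2. For a sufficiently large absolute constant $C$, its hypothesis implies that of Lemma 3. Let $D(I):=\sum_{k\in I}\|\Delta(k)\|^2$. Every window is $w$-small for large $w$, so (A.3) gives $|\mathcal C(I)|\le\frac\alpha4D(I)$.

Sum the identities $\langle F(x(k+1)),\Delta(k)\rangle=0$ over $I=\{0,\dots,t-1\}$. With $y=y(I)$, this yields
$$0=\langle F(x(0)),y\rangle+\tfrac12\langle My,y\rangle+\tfrac12\sum_k\langle M\Delta(k),\Delta(k)\rangle+\mathcal C(I)\ \ge\ -\frac{\|F(x(0))\|^2}{2\alpha}+\frac\alpha4D(I).$$
Thus $\sum_k\|\Delta(k)\|^2<\infty$.

Finally, $B_w(I)\le w^{-1/2}D(I)$, so every window with $D(I)>0$ is $\sqrt{D(I)}$-small. By (A.2), $\|y(I)\|_{3/2}\le\Lambda\sqrt{D(I)}$ for every window. The iterates therefore form a Cauchy sequence. $\blacksquare$

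## Appendix B. Proofs of Section 5

Let
$$W:=M^{-1},\qquad\widehat W:=W-\frac{W\mathbf 1\mathbf 1^\top W}{\mathbf 1^\top W\mathbf 1}.$$
The matrix $\widehat W$ has range $\mathcal Z$ and kernel $\mathbb R\mathbf 1$, and $\widehat WMz=z$ for $z\in\mathcal Z$. Let $\hat w_j$ be its $j$-th column. Then $M\hat w_j$ is the $j$-th coordinate vector plus a multiple of $\mathbf 1$. It follows that $\widehat W_{jj}=\hat w_j^\top M\hat w_j>0$ and
$$T_{-j}z=\frac{z_j}{\widehat W_{jj}}\,\hat w_j\qquad(z\in\mathbb R^N).\tag{B.1}$$

A *word* is a finite sequence of coalitions of size at least $q$. It acts on profiles through the maps $\Psi_S$, and on vectors through the maps $T_S$. A word is *covering* if every two agents lie together in one of its coalitions.

### B.1 Proof of Lemma 1

*Step 1: every nonzero vector has an unbounded orbit.* The vectors in $\mathcal Z$ with bounded orbit under $\mathcal T_q$ form an invariant subspace $\mathcal V\ne\mathcal Z$. Suppose that $\mathcal V\ne\{0\}$, and let $E$ be the union of the supports of its elements. Then $\dim\mathcal V\le|E|-1$.

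By (B.1), $\mathcal V$ contains $\hat w_j$ for every $j\in E$. Any $N-1$ columns of $\widehat W$ are independent, so $\dim\mathcal V\ge\min\{|E|,N-1\}$. The two bounds force $|E|=N$ and $\mathcal V=\mathcal Z$, a contradiction.

A nonzero vector outside $\mathcal Z$ is mapped to a nonzero vector of $\mathcal Z$ by a suitable $T_{-j}$. Its orbit is therefore unbounded as well.

*Step 2: escape from a neighborhood of $x^*$.* By Step 1 and compactness of the unit sphere, there is a finite set of words such that every unit vector is mapped by one of them to a vector of norm greater than $3$. By differentiability, there is $\rho>0$ such that, whenever $0<\|x-x^*\|\le\rho$, one of these words at least doubles the distance from $x^*$. Hence every $x\ne x^*$ is mapped by some word to a profile at distance greater than $\rho$. In a linear-quadratic game, this holds for every $\rho$.

*Step 3: every $x\ne x^*$ is mapped by some covering word to a profile other than $x^*$.* Choose $j$ with $x_j\ne x_j^*$. The profile $x':=\Psi_{-j}(x)$ is feasible, so $x'_k\ne x^*_k$ for some $k\ne j$. Let $x'':=\Psi_{-k}(x')$, which differs from $x^*$, and let $x''':=\Psi_{-j}(x'')$.

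At least one of $x'',x'''$ differs from $x^*$ in a coordinate $l\notin\{j,k\}$. Otherwise, feasibility and $x'''_j=x''_j$ would give $x'''=x''$. Then $F(x'')$ would be constant on both $-j$ and $-k$, which implies $x''=x^*$.

Apply $\Psi_{-l}$ to that profile. The result differs from $x^*$. The word used contains $-j$, $-k$ and $-l$, so it is covering.

*Step 4: construction of the schedule.* Suppose that a finite part of the schedule has brought the algorithm to $x\ne x^*$. By Steps 3 and 2, some covering word $S_1,\dots,S_m$ maps $x$ to a profile at distance greater than $\rho$ from $x^*$.

If $S_1$ stayed awake forever, the algorithm would converge to $\Psi_{S_1}(x)$. Since the algorithm does not depend on the future schedule, keeping $S_1$ awake for finitely many steps brings it arbitrarily close to that profile. Continue in the same way with $S_2,\dots,S_m$. By continuity of the maps $\Psi_S$, the tolerances can be chosen so that the final distance from $x^*$ exceeds $\rho$.

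Repeating this construction gives the required $q$-fair schedule. In a linear-quadratic game, we may let $\rho$ tend to infinity along the repetitions. $\blacksquare$

### B.2 Proof of Lemma 2

Let $\mathcal K$ be the closed convex hull of $\mathcal T_q\cup\{I\}$. It is compact and closed under multiplication, so it suffices to show that $T_{\mathcal P}\in\mathcal K$.

Let $\bar T$ be the average of the maps $T_S$ over $S\in\mathcal P$. Let $T_\infty\in\mathcal K$ be a limit point of $\frac1t\sum_{k<t}\bar T^k$. The powers of $\bar T$ are bounded, so $\bar TT_\infty=T_\infty$.

Fix $z\in\mathcal Z$ and put $y:=T_\infty z$. The vectors $T_Sy-y\in\mathcal Z_S$ have disjoint supports and sum to zero, so they all vanish. Thus $My$ is constant on each $S\in\mathcal P$. Also $y-z\in\bigoplus_{S\in\mathcal P}\mathcal Z_S$, since the same holds for every $\bar T^kz-z$. Hence $y=T_{\mathcal P}z$. $\blacksquare$

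### B.3 Proof of Theorem 3

We construct $n$ groups whose total allocations behave like those in Example 1.

Let $H$ be the diagonal of $M$, and put $K:=M-H$. Then
$$Q:=W-H^{-1}=-H^{-1}KH^{-1}+H^{-1}KWKH^{-1}.$$
The rows and columns of $K$ have Euclidean length at most $N^{-1/2}$. Since $\|W\|\le1/\alpha$ and $\|M\|\le2$, we obtain
$$|Q_{ij}|\le\frac{2}{\alpha^3N},\qquad\langle z,Wz\rangle\ge\frac\alpha4\|z\|^2.\tag{B.2}$$

*Step 1: a plane that carries the asymmetry.* Choose $a,a'\in\mathcal Z$ with entries in $[-1,1]$ such that $\langle a,Ma'\rangle-\langle a',Ma\rangle=\sigma_0$. Put
$$u_0:=\mathbf 1,\qquad u_1:=\frac{Ma-\beta_1\mathbf 1}{16},\qquad u_2:=\frac{Ma'-\beta_2\mathbf 1}{16},$$
where $\beta_1,\beta_2$ are chosen so that $\langle\mathbf 1,H^{-1}u_1\rangle=\langle\mathbf 1,H^{-1}u_2\rangle=0$. The $\beta_j$ are weighted averages of numbers in $[-2,2]$, so $\|u_1\|_\infty,\|u_2\|_\infty\le\frac14$.

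With indices in $\{0,1,2\}$, define
$$\eta:=\langle\mathbf 1,H^{-1}\mathbf 1\rangle,\qquad B_{jk}:=\langle u_j,Qu_k\rangle,\qquad D:=\operatorname{diag}(1,\tfrac12,\tfrac12),\qquad\widehat G:=\eta D+DBD.$$
We have $\widehat G_{00}=\langle\mathbf 1,W\mathbf 1\rangle\ge\alpha/4$. Let $\Sigma\in\mathbb R^{2\times2}$ be the Schur complement of this entry. By (B.2), $\|\Sigma\|\le C_1$ for a constant $C_1=C_1(\alpha)$.

Since $H^{-1}$ is symmetric, $\widehat Wu_1=a/16$ and $\widehat Wu_2=a'/16$, we find
$$\Sigma_{21}-\Sigma_{12}=\tfrac14\big(\langle u_2,\widehat Wu_1\rangle-\langle u_1,\widehat Wu_2\rangle\big)=\frac{\sigma_0}{1024}.$$
Thus $\Sigma=\Sigma_s+\kappa J$, with $\Sigma_s$ symmetric and $\kappa=\sigma_0/2048$. Let $n\ge3$ be the least integer such that
$$C_1\tan\frac\pi{2n}<\kappa.\tag{B.3}$$
Then $n\le C_2/\sigma_0$ for a constant $C_2=C_2(\alpha)$.

*Step 2: random groups.* For $c\in\mathbb Z_n$, let $\varphi_c:=2\pi c/n$. Assign the agents independently, placing agent $i$ in group $c$ with probability
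$$\frac1n\big(1+u_{1,i}\cos\varphi_c+u_{2,i}\sin\varphi_c\big)\ \ge\ \frac1{2n}.$$
Let $U\in\{0,1\}^{N\times n}$ be the membership matrix. Let $\Theta\in\mathbb R^{n\times3}$ have rows $(1,\cos\varphi_c,\sin\varphi_c)$, so that $\Theta^\top\Theta=nD$. Define
$$G:=\frac nNU^\top WU,\qquad G_0:=\eta I+\frac1n\Theta B\Theta^\top .$$

In this step, implicit constants depend only on $\alpha$ and $n$. Writing $W=H^{-1}+Q$ and using (B.2) gives $\mathbb EG=G_0+O(1/N)$. Reassigning one agent changes each entry of $G$, and each group's share of the population, by $O(1/N)$. By the bounded-differences variance inequality [18, Cor. 3.2], these quantities have variance $O(1/N)$.

For large $N$, Chebyshev's inequality therefore provides an assignment such that
$$\|G-G_0\|=O(N^{-1/2}),\qquad\text{every group has at least }N/(4n)\text{ agents.}\tag{B.4}$$
By (B.2), the symmetric part of $G$ is at least $\frac\alpha{16}I$. For large $N$, that of $G_0$ is then at least $\frac\alpha{32}I$. Since $\widehat G=\frac1n\Theta^\top G_0\Theta$, the matrix $\Sigma_s$ is positive definite.

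*Step 3: dynamics of the group totals.* Let $\mathcal P_t$ be the partition obtained by merging group $c$ with group $t-c$. A group paired with itself forms a coalition on its own. Let $\mathcal E_t$ and $\mathcal O_t$ be the subspaces of $\mathbb R^n$ that are even and odd under $c\mapsto t-c$.

For $z\in\mathcal Z$, let $\xi:=\frac nNU^\top z$ be the vector of scaled group totals. We have $T_{\mathcal P_t}z=WU\lambda$ for some $\lambda\in\mathcal E_t$. The new totals are $G\lambda$, and conservation within each coalition means that $G\lambda-\xi\in\mathcal O_t$.

The totals therefore evolve by the projection $L_t(G)$ onto $G\mathcal E_t$ along $\mathcal O_t$. Since $\mathcal O_t=\mathcal E_t^\perp$, this projection is well defined and continuous in $G$ whenever the symmetric part of $G$ is positive definite. Let $L(G)$ be the restriction of $L_n(G)\cdots L_1(G)$ to the vectors with zero sum.

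*Step 4: $L(G_0)$ has spectral radius greater than one.* Let $e_t$ be as in Example 1. Put $\lambda_t:=\Theta\left[\begin{smallmatrix}\mu_t\\e_t\end{smallmatrix}\right]$ and $\xi_t:=G_0\lambda_t$, where the scalar $\mu_t$ is chosen so that $\xi_t$ has zero sum. Then $\lambda_t\in\mathcal E_t$. The vector $\xi_t$ lies in the range of $\Theta$, and
$$\frac1n\Theta^\top\xi_t=\begin{bmatrix}0\\ \Sigma e_t\end{bmatrix}.$$
Set $\omega_t:=e_{t+1}^\top\Sigma e_t\,/\,e_{t+1}^\top\Sigma e_{t+1}$. Then $\xi_t-\omega_t\xi_{t+1}$ is a multiple of $\sin(\varphi_c-\pi(t+1)/n)$, which belongs to $\mathcal O_{t+1}$. Hence $L_{t+1}(G_0)\xi_t=\omega_t\xi_{t+1}$. Since $\xi_n=-\xi_0$, the map $L(G_0)$ has the eigenvalue $-\prod_{t<n}\omega_t$.

Write $|e|_s^2:=e^\top\Sigma_se$. Rearranging the denominators cyclically gives
$$\prod_{t<n}\omega_t=\prod_{t<n}\frac{e_{t+1}^\top\Sigma_se_t+\kappa\sin(\pi/n)}{|e_t|_s\,|e_{t+1}|_s}.$$
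Moreover,
$$e_{t+1}^\top\Sigma_se_t\ \ge\ |e_t|_s|e_{t+1}|_s-\tfrac12|e_{t+1}-e_t|_s^2\ \ge\ |e_t|_s|e_{t+1}|_s-C_1\Big(1-\cos\frac\pi n\Big).$$
By (B.3), every factor on the right of the product formula exceeds one.

*Step 5: conclusion.* Consider all pairs $(\eta,B)$ such that

- $1\le\eta\le1/\alpha$ and $|B_{jk}|\le2/\alpha^3$;
- the symmetric part of $G_0$ is at least $\frac\alpha{32}I$;
- $\|\Sigma\|\le C_1$ and $\Sigma_{21}-\Sigma_{12}=2\kappa$.

They form a compact set that depends only on $\alpha$ and $\sigma_0$, and Step 4 applies to each of them. By continuity of the spectral radius and (B.4), $L(G)$ has spectral radius greater than one for all $N\ge N_0(\alpha,\sigma_0)$.

Every vector of group totals with zero sum comes from some $z\in\mathcal Z$. The powers of $T_{\mathcal P_n}\cdots T_{\mathcal P_1}$ are therefore unbounded. By Lemma 2, $\mathcal T_q$ is unbounded for every $q\le N/(4n)$. Lemma 1 now proves the theorem with $c=1/(4C_2)$. $\blacksquare$

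### B.4 Proof of Proposition 1

By (B.2), $\widehat W_{jj}\ge1-O(1/N)$ and $\widehat W_{kj}=O(1/N)$ for $k\ne j$. By (B.1), $T_{-k}$ maps $\hat w_j$ to $(\widehat W_{kj}/\widehat W_{kk})\hat w_k$. For large $N$, this factor has magnitude below $\frac12$.

Apply Step 3 of Appendix B.1 repeatedly to the linearized game. It shows that every unit vector is mapped by some covering word to a nonzero vector of norm below $\frac14$. Steps 3 and 1 of that proof give another covering word that maps it to a vector of norm above $3$.

By compactness and differentiability, there are a finite set of covering words and constants $0<c_0<1<C_0$ with the following property. For every $x\ne x^*$ near $x^*$, one of these words multiplies the distance from $x^*$ by a factor in $[c_0,\frac12]$, and another multiplies it by a factor in $[2,C_0]$.

Let $\rho:=\|x(0)-x^*\|$. Use a word of the first kind when the distance exceeds $\rho$, and one of the second kind otherwise. As in Step 4 of Appendix B.1, force the algorithm to follow each word with final error at most $c_0\rho/2$. The distance at the end of each word then stays in $[c_0\rho/2,\,2C_0\rho]$. The schedule is $q$-fair, and the algorithm does not converge to $x^*$. All profiles at which the coalition changes are within $O(\rho)$ of $x^*$.

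For small $\rho$, the solutions of (1) at these profiles are interior to the local intervals. If the multiplier at $x^*$ is positive, their multipliers are positive too. They are therefore the v-GNE of the constrained reduced games, which proves the first claim.

Only finitely many words are used, and they act on a compact set. A single positive tolerance thus suffices for all phases. Under the uniformity hypothesis, each word takes a bounded number of steps. Since every word is covering, this proves the second claim. $\blacksquare$

## Appendix C. Proof of Theorem 4

For the first claim, consider the seminorm
$$V(p):=\frac1{N^2}\sum_{i<j}|p_i-p_j|,$$
which satisfies $V(p)\le\frac12\|p\|_\infty$. Consider a step $\Delta$ of Q-GRAD from $x$, made by a coalition $S$ with $|S|\ge q$. Let $p:=F(x)$, and let $\bar p$ be its average on $S$.

The vector $p+\Delta$ replaces $p_i$ by $(1-\gamma)p_i+\gamma\bar p$ for $i\in S$. By convexity, this does not increase $\sum_{i\in S}|p_i-p_j|$ for any $j\notin S$. Within $S$, all differences shrink by the factor $1-\gamma$. Furthermore,
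$$\sum_{i<j,\ i,j\in S}|p_i-p_j|\ge\frac{|S|}2\sum_{i\in S}|p_i-\bar p| .$$
Hence $V(p+\Delta)\le V(p)-\frac q{2N}\|\Delta\|_1$.

The new marginal costs differ from $p+\Delta$ by $g(x+\Delta)-g(x)$, whose entries have magnitude at most $\varepsilon\|\Delta\|_1$. Therefore
$$V(F(x+\Delta))\le V(F(x))-\frac12\Big(\frac qN-\varepsilon\Big)\|\Delta\|_1 .$$
If $q>\varepsilon N$, the trajectory has finite length and thus converges.

For the second claim, take the game in Example 1. Its coalitions have $2N/n$ members, and $\omega>1$ by (2). Lemmas 2 and 1 give $q^\star>2N/n$. The asymptotic formula follows from $n\tan^2(\pi/2n)\sim\pi^2/(4n)$. $\blacksquare$

## References

[1] P. Yi, L. Pavel, Asynchronous distributed algorithms for seeking generalized Nash equilibria under full and partial-decision information, IEEE Transactions on Cybernetics 50 (2020) 2514–2526.

[2] C. Cenedese, G. Belgioioso, S. Grammatico, M. Cao, An asynchronous distributed and scalable generalized Nash equilibrium seeking algorithm for strongly monotone games, European Journal of Control 58 (2021) 143–151. arXiv:2005.03507.

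[3] Z. Peng, Y. Xu, M. Yan, W. Yin, ARock: an algorithmic framework for asynchronous parallel coordinate updates, SIAM Journal on Scientific Computing 38 (2016) A2851–A2879.

[4] M. N. Bùi, P. L. Combettes, A warped resolvent algorithm to construct Nash equilibria, arXiv preprint, 2021.

[5] D. P. Bertsekas, J. N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.

[6] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra and its Applications 2 (1969) 199–222.

[7] Z. Wang, X. Yi, M. M. Zavlanos, K. H. Johansson, First- and zeroth-order learning in asynchronous games, arXiv:2508.09111, 2025.

[8] A. M. Feldman, Bilateral trading processes, pairwise optimality, and Pareto optimality, Review of Economic Studies 40 (1973) 463–473.

[9] Y. C. Ho, L. Servi, R. Suri, A class of center-free resource allocation algorithms, Large Scale Systems 1 (1980) 51–62.

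[10] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, Journal of Optimization Theory and Applications 129 (2006) 469–488.

[11] M. J. Fischer, N. A. Lynch, M. S. Paterson, Impossibility of distributed consensus with one faulty process, Journal of the ACM 32 (1985) 374–382.

[12] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel Journal of Mathematics 219 (2017) 271–286.

[13] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Mathematica 67 (1936) 251–282.

[14] B. Kirchheim, E. Kopecká, S. Müller, Do projections stay close together?, Journal of Mathematical Analysis and Applications 350 (2009) 859–871.

[15] J. M. Hendrickx, J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Transactions on Automatic Control 58 (2013) 214–218.

[16] D. Monderer, L. S. Shapley, Potential games, Games and Economic Behavior 14 (1996) 124–143.

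[17] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[18] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.
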